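# Admissible maxbias curves of scale estimators: a characterization by weighted subranges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bias of a scale estimator under contamination is described by an explosion curve and an implosion curve. Call an estimator with positive breakdown point *admissible* at a model if no equivariant functional has curves that are everywhere at least as good and somewhere better. We consider the symmetric unimodal models with bounded density and monotone likelihood ratio in the scale, which include the Normal, Student and uniform distributions. An estimator is shown to be admissible at all these models if and only if it has, at all of them, the maxbias curves of one *weighted subrange*. This is the minimum, over intervals, of the length divided by a concave function of the content. No condition other than equivariance is placed on the competitors. The result holds in every dimension for estimators of the generalized variance. At a single smooth model we determine all admissible pairs of curves and, when the Fisher information is finite, the best efficiency compatible with bias bounds that are smooth at the origin. The Minimum Volume Ellipsoid scale is admissible. At smooth models, interquantile ranges, trimmed standard deviations and the univariate Minimum Covariance Determinant scale are not.

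**Key words:** Admissibility, Breakdown point, Maxbias curve, Scale estimation, Subranges

**AMS subject classifications:** 62F35, 62C15

## 1 Introduction

A robust scale estimator has to resist outliers, which inflate it, and inliers, which shrink it. Croux and Haesbroeck (2001) studied the corresponding maxbias curves for four estimators based on subranges: the $\alpha$-range, the $\alpha$-trimmed standard deviation, and the Minimum Volume Ellipsoid (MVE) and Minimum Covariance Determinant (MCD) scales of Rousseeuw (1985). Explosion favored MCD and implosion favored MVE, so their final recommendation was a compromise. This leaves open which compromises are forced, and whether the answer depends on the model.

For location there is no such difficulty. The median has the smallest maxbias at every contamination level and every symmetric unimodal model (Huber 1964). For scale one can only ask for curves that cannot be improved. This paper identifies the estimators that have this property at a whole class of models at once.

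Let $0<\alpha<1$. A *weight* is a continuous, concave, nondecreasing function $a\ge0$ on $[1-\alpha,1]$ which is not identically zero. For sorted observations $x_{(1)}\le\dots\le x_{(n)}$, the *weighted subrange* is

$$W_{n,a}=\min_{k}\ \min_{1\le i\le n-k+1}\frac{x_{(i+k-1)}-x_{(i)}}{a(k/n)}, \tag{1.1}$$

where $k\ge n(1-\alpha)$ and $a(k/n)>0$. A constant weight gives the MVE scale. For $a(\gamma)=\gamma-1+\alpha$, the reciprocal of (1.1) is the level at which the excess mass of Müller and Sawitzki (1991) falls to $1-\alpha$.

The main result concerns the class of models (F) defined below. Every weighted subrange is admissible at every model of this class, even against competitors designed for that model. Conversely, an estimator that is admissible throughout the class has there the values and the maxbias curves of a single weighted subrange.

The closest earlier optimality results fix the model and the amount of contamination. Martin and Zamar (1989, 1993) minimize a combination of the two biases within classes of M-estimators. Riedel (1991) studies bias-optimal functionals in group models, and He and Simpson (1993) give lower bounds from intersecting neighborhoods. In regression, Yohai and Zamar (1993) prove a minimax property of residual quantiles. To our knowledge, the admissible pairs of curves have not been described before.

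Section 2 contains the characterization, followed by the description of all admissible curves at one smooth model. Section 3 treats efficiency and compares some estimators. Section 4 concludes, and all proofs are in the Appendix.

## 2 Maxbias curves

### 2.1 Definition

Observations lie in $\mathbb R^p$. For $p=1$, read "interval" for "ellipsoid" and "length" for "volume". A *scale functional* is any map $S$ from distributions to $[0,\infty]$ such that $S(AX+b)=|\det A|\,S(X)$ for nonsingular $A$. An example is the square root of the determinant of a scatter functional.

Let $\mathcal F_\varepsilon$ be the set of all distributions $(1-\varepsilon)F+\varepsilon H$. For $0\le\varepsilon<1$ put

$$B^+(\varepsilon;S,F)=\sup_{G\in\mathcal F_\varepsilon}S(G),\qquad B^-(\varepsilon;S,F)=\inf_{G\in\mathcal F_\varepsilon}S(G).$$

The explosion and implosion breakdown points are the levels beyond which $B^+=\infty$ and $B^-=0$, respectively.

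Suppose that $0<S(F)<\infty$ and that both breakdown points are positive. Then $S$ is **admissible at $F$** if every scale functional $\tilde S$ with

$$B^+(\cdot\,;\tilde S,F)\le B^+(\cdot\,;S,F)\quad\text{and}\quad B^-(\cdot\,;\tilde S,F)\ge B^-(\cdot\,;S,F)$$

has the same two curves as $S$. At $\varepsilon=0$ these inequalities force $\tilde S(F)=S(F)$, so this amounts to comparing Fisher consistent versions.

Let $R$ be the volume of the centered ball whose boundary passes through $X$, so that $R=2|X|$ for $p=1$. A spherical distribution is identified with the law of $R$. The models satisfy the following condition.

**(F)** $F$ is spherical, the density $f$ of $R$ is bounded and nonincreasing, and $\log f(e^y)$ is concave in $y$, the value $-\infty$ being allowed.

The last requirement is the monotone likelihood ratio property of the scale family. All spherical log-concave and Student distributions satisfy (F). A model is called *smooth* if, in addition, $f>0$ and $\log f(e^y)$ has a continuous negative second derivative. The Normal, Student, logistic and Laplace models are smooth.

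For any distribution $G$, let $L_G(\gamma)$ be the infimum of the volumes of the closed ellipsoids with $G$-mass at least $\gamma$. Let $Q$ be the distribution function of $R$ under $F$. Centered balls have the largest $F$-mass for their volume, so $L_F$ equals $L=Q^{-1}$ on $[0,1]$. Set $L=0$ to the left of $0$ and $L=\infty$ to the right of $1$. Define

$$L_s^+(\gamma)=L\Big(\frac{\gamma}{1-s}\Big),\qquad L_t^-(\gamma)=L\Big(\frac{\gamma-t}{1-t}\Big).$$

Then

$$L_\varepsilon^-\le L_G\le L_\varepsilon^+\qquad\text{for all }G\in\mathcal F_\varepsilon. \tag{2.1}$$

Explosion at level $s$ and implosion at a possibly different level $t$ are linked by

$$c(s,t)=\inf_{t<\gamma<1-s}\log\frac{L_s^+(\gamma)}{L_t^-(\gamma)}, \tag{2.2}$$

which is infinite when $s+t\ge1$.

**Lemma 1.** *Let $F$ satisfy (F).*

*(a) The function $c:[0,1)^2\to[0,\infty]$ is continuous, and $c(s,0)=-\log(1-s)$.*

*(b) If $s'\le s$ and $t'\le t$, then $c(s,t')+c(s',t)\le c(s,t)+c(s',t')$.*

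*(c) If $0\le d\le c(s,t)$ and $d<\infty$, then $\mathcal F_s$ meets the $t$-neighborhood of $F$ dilated by the volume factor $e^d$.*

*(d) If $F$ is smooth, then $\partial^2c/\partial s\,\partial t$ is continuous and positive for $s,t>0$, $s+t<1$.*

A *pair* $(u,v)$ consists of two functions from $[0,1)$ to $(-\infty,\infty]$ with $u(0)+v(0)=0$. A functional *obeys* the pair if $\log B^+\le u$ and $-\log B^-\le v$.

**Proposition 1.** *Let $F$ satisfy (F). A pair is obeyed by some scale functional if and only if*

$$u(s)+v(t)\ge c(s,t)\qquad\text{for all }s,t. \tag{2.3}$$

*The functional can be chosen to depend on $G$ only through $L_G$. If $S$ is admissible at $F$, then $u=\log B^+$ and $v=-\log B^-$ satisfy*

$$u(s)=\sup_{t:\,v(t)<\infty}\{c(s,t)-v(t)\},\qquad v(t)=\sup_{s:\,u(s)<\infty}\{c(s,t)-u(s)\}. \tag{2.4}$$

The necessity of (2.3) is Huber's two-point argument with unequal radii. Relation (2.4) is known in optimal transport as $c$-conjugacy (Villani 2009). It implies that $u$ and $v$ are lower semicontinuous and hence, being nondecreasing, left-continuous.

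### 2.2 Maxbias for weighted subranges

The functional form of (1.1) is

$$W_a(G)=\inf_\gamma \frac{L_G(\gamma)}{a(\gamma)}.$$

Here and in (2.5), $\gamma$ ranges over the points of $[1-\alpha,1]$ with $a(\gamma)>0$.

**Proposition 2.** *Let $a$ be a weight and let $F$ satisfy (F). Then $W_a$ is admissible at $F$. Its explosion and implosion curves are*

$$b^+(\varepsilon)=\inf_\gamma\frac{L_\varepsilon^+(\gamma)}{a(\gamma)},\qquad b^-(\varepsilon)=\inf_\gamma\frac{L_\varepsilon^-(\gamma)}{a(\gamma)}, \tag{2.5}$$

*with breakdown points $\alpha$ and $1-\alpha$.*

In particular, the volume of the Minimum Volume Ellipsoid is admissible in every dimension. For $p=1$ and a constant weight, (2.5) reduces to the formulas of Martin and Zamar (1993). The main result is that Proposition 2 has a converse.

**Theorem.** *A scale functional $S$ is admissible at every model satisfying (F) if and only if there is a weight $a$ such that*

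$$B^+(\cdot\,;S,F)=B^+(\cdot\,;W_a,F)\quad\text{and}\quad B^-(\cdot\,;S,F)=B^-(\cdot\,;W_a,F)$$

*for every such model. In that case $S(F)=W_a(F)$ at all these models. The same equivalence holds for the smaller class of spherical log-concave models.*

No continuity or monotonicity of $S$ is assumed. The weight is read off at the uniform model, where (2.4) becomes the duality between a concave function and its supporting lines. The proof then carries this information to the other models through finite chains of intersecting neighborhoods.

### 2.3 Admissible maxbias curves at a given model

If only one model matters, there are more admissible curves. Let $F$ be smooth, and let $m$ be the measure with density $\partial^2c/\partial s\,\partial t$. A *path* $\Gamma$ is a continuous curve, nondecreasing in both coordinates, from $(0,0)$ to a point $(\alpha,1-\alpha)$ with $0<\alpha<1$. For $s\le\alpha$ and $t\le1-\alpha$ put

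$$\begin{aligned}u_\Gamma(s)&=c(s,0)+m\{(s',t')\text{ below }\Gamma:\ s'\le s\},\\ v_\Gamma(t)&=c(0,t)+m\{(s',t')\text{ to the left of }\Gamma:\ t'\le t\}.\end{aligned}$$

Let both functions be infinite for larger arguments.

**Proposition 3.** *Let $F$ be smooth. A scale functional with $S(F)=1$ is admissible at $F$ if and only if $B^+=e^{u_\Gamma}$ and $B^-=e^{-v_\Gamma}$ for some path $\Gamma$. Every path occurs.*

**Corollary.** *For $p=1$, the $\alpha$-range, the $\alpha$-trimmed standard deviation and $\mathrm{MCD}_\alpha$ are inadmissible at every smooth model.*

Croux and Haesbroeck (2001) observed that the explosion curve of $\mathrm{MCD}_\alpha$ stays bounded up to the breakdown point when $F$ has a second moment. In their terminology, its explosion is not regular. The path that follows the $s$-axis to $(\alpha,0)$ and then rises vertically gives an admissible functional with $B^+(\varepsilon)=1/(1-\varepsilon)$ for $\varepsilon\le\alpha$. This holds at any given smooth model, including the Cauchy. By the Theorem and (2.5), however, an estimator that is admissible at *all* models explodes regularly at each model with unbounded support.

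## 3 Comparison of bias behavior and efficiency

Let $F$ be smooth and let $G_n$ be the empirical distribution of a sample from $F$. Put

$$I(x)=L(x)f(L(x)),\qquad U=Q(R),\qquad \Lambda=-I'(U).$$

The variable $\Lambda$ is the score for the logarithm of the scale. A functional with $S(F)=1$ is *asymptotically linear*, with centered influence function $\psi$, if

- $\log S((1-\varepsilon)F+\varepsilon\Delta_x)=\varepsilon\psi(x)+o(\varepsilon)$ for almost every $x$, where $\Delta_x$ is the point mass at $x$, and
- $\log S(G_n)=n^{-1}\sum_i\psi(X_i)+o_P(n^{-1/2})$.

**Proposition 4.** *Let $F$ be smooth, with $E\Lambda^2<\infty$.*

*(a) If $\gamma_a$ minimizes $L/a$, then $\sqrt n\,\log\{W_a(G_n)/W_a(F)\}$ is asymptotically normal with mean zero and variance $\gamma_a(1-\gamma_a)/I(\gamma_a)^2$.*

*(b) Let $(u,v)$ satisfy (2.3), vanish at $0$, and be continuously differentiable near $0$, with initial slopes $\kappa^+$ and $\kappa^-$. The infimum of the asymptotic variances of the asymptotically linear functionals obeying $(u,v)$ is finite and equals*

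$$\inf\{E\psi^2:\ E\psi=0,\ E\psi\Lambda=1,\ -\kappa^-\le\psi\le\kappa^+\}. \tag{3.1}$$

*It is approached by functionals for which $\log S$ is a Lipschitz function, in the supremum norm, of $\log L_G$ restricted to a compact subinterval of $(0,1)$.*

Problem (3.1) is Hampel's problem with asymmetric bounds (Hampel et al. 1986). Thus attainable bounds on the two entire curves cost no more efficiency than bounds on their initial slopes. The construction keeps an efficient functional inside a range dictated by robustness, an idea used in another form by Maronna and Yohai (2015).

Table 1 compares three classical estimators with two weighted subranges having $\alpha=1/2$.

**Table 1.** Breakdown point, efficiency, and maxbias at $\varepsilon=0.1,\,0.2,\,0.4$ of Fisher consistent estimators at the univariate Normal model

| Estimator | Breakdown | Efficiency | $B^+$ | $B^-$ |
|---|---|---|---|---|
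| $\mathrm{MCD}_{0.25}$ | 0.25 | 0.56 | 1.15, 1.40, ∞ | 0.89, 0.77, 0.50 |
| $\mathrm{MVE}_{0.25}$ | 0.25 | 0.60 | 1.20, 1.62, ∞ | 0.94, 0.88, 0.71 |
| $\mathrm{MVE}_{0.5}$ | 0.50 | 0.37 | 1.13, 1.32, 2.05 | 0.87, 0.72, 0.31 |
| $a(\gamma)=\sqrt{\gamma-1/2}$ | 0.50 | 0.59 | 1.19, 1.47, 3.22 | 0.94, 0.86, 0.59 |
| $a(\gamma)=\gamma-1/2$ | 0.50 | 0.65 | 1.30, 1.81, 6.45 | 0.96, 0.92, 0.79 |

The square root weight has twice the breakdown point of $\mathrm{MCD}_{0.25}$ and a slightly higher efficiency. At $\varepsilon=0.1$ and $0.2$ it has a somewhat larger explosion bias, but a smaller ratio $B^+/B^-$. The linear weight shows a counterpart of non-regular explosion: its implosion curve is still $0.61$ at the breakdown point.

## 4 Conclusion

Subranges were introduced because they are simple. The Theorem shows that, over the class (F), their concavely weighted minima are also forced by asking for maxbias curves that cannot be improved. At one smooth model, Propositions 3 and 4 describe the remaining choices between explosion, implosion and efficiency.

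The results have three limits. Condition (F) asks for more than unimodality. The Theorem determines the values of $S$ at the models and its maxbias curves, but not its value at every distribution. Finally, for $p>1$ the results concern the determinant of a scatter matrix, and do not give the maxbias of its shape or of the associated location estimator.

## 5 Appendix

Write $q$, $q_s^+$, $q_t^-$ and $\ell_G$ for the logarithms of $L$, $L_s^+$, $L_t^-$ and $L_G$. Under (F), $L$ is convex, and the function $I(x)=L(x)f(L(x))$ satisfies $q'=1/I$ on $(0,1)$. The slope of $I$ at $Q(r)$ is $1+rf'(r)/f(r)$. Hence $I$ is concave with slopes at most $1$, and it extends continuously to $[0,1]$ with $I(0)=0$.

The derivatives of $q_s^+$ and $q_t^-$ are the reciprocals of

$$h_s^+(\gamma)=(1-s)I\Big(\frac\gamma{1-s}\Big),\qquad h_t^-(\gamma)=(1-t)I\Big(\frac{\gamma-t}{1-t}\Big).$$

By concavity, these are nonincreasing in $s$ and $t$, and $h_t^--h_s^+$ is nondecreasing in $\gamma$. This gives the following rule.

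**(M)** The value $c(s,t)$ is attained at $\gamma\in(t,1-s)$ if $h_s^+(\gamma)=h_t^-(\gamma)$. It is attained at $\gamma=1-s$ if $h_s^+(\gamma)\ge h_t^-(\gamma)>0$.

We also use

$$\partial_sq_s^+(\gamma)=\frac{\gamma}{(1-s)h_s^+(\gamma)},\qquad -\partial_tq_t^-(\gamma)=\frac{1-\gamma}{(1-t)h_t^-(\gamma)}. \tag{5.1}$$

These quantities are at least $\gamma/I(\gamma)$ and $(1-\gamma)/I(\gamma)$. At a smooth model $I''<0$ and $I(1)=0$, so the first has a positive and the second a negative derivative in $\gamma$.

**Proof of Lemma 1:** (a) The functions $x/I(x)$ and $(1-x)/I(x)$ decrease to limits $1$ and $\kappa\ge0$ as $x\downarrow0$ and $x\uparrow1$, respectively. Integrating $q'=1/I$ gives $c(s,0)=-\log(1-s)$ and $c(0,t)=-\kappa\log(1-t)$.

As an infimum, $c$ is upper semicontinuous. It is lower semicontinuous at points of the axes, because it is nondecreasing and continuous along them. For $s,t>0$, set $q_s^+-q_t^-=\infty$ outside $(t,1-s]$. This function is jointly lower semicontinuous in $(s,t,\gamma)$, and $\gamma$ ranges over the compact set $[0,1]$. So $c$ is lower semicontinuous there too.

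(b) Assume $s+t<1$. Both $q_s^+-q_{s'}^+$ and $q_t^--q_{t'}^-$ are nondecreasing in $\gamma$. Take any $\gamma$ in (2.2) for $(s,t)$ and any $\gamma'$ for $(s',t')$. Use $\min(\gamma,\gamma')$ for $(s,t')$ and $\max(\gamma,\gamma')$ for $(s',t)$. The sum of the two log ratios does not increase.

(c) By (F), the ratio of $(1-s)f(r)$ to $(1-t)e^{-d}f(re^{-d})$ is nonincreasing. The maximum of these two functions therefore has integral

$$\sup_r\{(1-s)Q(r)+(1-t)(1-Q(re^{-d}))\}.$$

Substituting $\gamma=(1-s)Q(r)$ shows that this is at most $1$ when $d\le c(s,t)$. Any distribution dominating the maximum belongs to both neighborhoods.

(d) The difference $h_t^--h_s^+$ changes sign on $(t,1-s)$. It has a positive derivative in $\gamma$ and a negative derivative in $t$. Its zero $\gamma(s,t)$ is thus continuously differentiable, with $\partial_t\gamma>0$. Now $\partial_sc$ is the first expression in (5.1), evaluated at $\gamma(s,t)$, and the claim follows. □

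**Proof of Proposition 1:** A distribution $G$ provided by Lemma 1(c) satisfies $e^dB^-(t)\le S(G)\le B^+(s)$. This gives (2.3). Conversely, define

$$\log S(G)=\sup_{t:\,v(t)<\infty}\ \inf_{t<\gamma<1}\{\ell_G(\gamma)-q_t^-(\gamma)-v(t)\}.$$

This is a scale functional. By (2.1), $\log S\ge-v(t)$ on $\mathcal F_t$, and $\log S\le\sup_t\{c(s,t)-v(t)\}\le u(s)$ on $\mathcal F_s$.

Finally, replacing either $u$ or $v$ by the corresponding right-hand side in (2.4) gives a pair that is no larger and still satisfies (2.3). Admissibility forces equality. □

Call $(s,t)$ a *contact* of a pair if $u(s)+v(t)=c(s,t)<\infty$.

**Lemma 2.** *Let a pair satisfy (2.3), and let $0<\alpha<1$. Suppose that $u$ is left-continuous at $\alpha$ and infinite beyond it, and that the same holds for $v$ at $1-\alpha$. Suppose that every $s<\alpha$ and every $t<1-\alpha$ occurs in a contact. Then every functional obeying the pair has curves $e^u$ and $e^{-v}$, and is admissible.*

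**Proof:** Its logarithmic curves $\tilde u\le u$ and $\tilde v\le v$ satisfy (2.3), so they agree with $u$ and $v$ at all contacts. Monotonicity extends the agreement to $\alpha$ and $1-\alpha$. If $s>\alpha$, choose $t<1-\alpha$ with $s+t\ge1$. Then (2.3) gives $\tilde u(s)=\infty$, and $\tilde v$ is treated in the same way. The argument also applies to any competitor with curves at least as good. □

**Proof of Proposition 2:** By (2.1), $W_a$ obeys $(\log b^+,-\log b^-)$, so this pair satisfies (2.3). Clearly $b^+=\infty$ beyond $\alpha$ and $b^-=0$ beyond $1-\alpha$. The function $b^-$ is left-continuous, being an infimum of continuous nonincreasing functions. The bound $b^+(s)\ge L_s^+(1-\alpha)/a(1-s)$ shows that $b^+$ is left-continuous at $\alpha$. It remains to find the contacts required by Lemma 2. One of them is $(0,0)$.

Let $t<1-\alpha$, and let $\gamma$ minimize $L_t^-/a$. If $\gamma=1$, then $b^+(0)\le L(1)/a(1)=b^-(t)$, and $(0,t)$ is a contact. Otherwise let $s$ increase from $0$ to $1-\gamma$. Initially $h_s^+(\gamma)\ge h_t^-(\gamma)$. Stop at equality, or at $s=1-\gamma$ if equality never occurs. By (M),

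$$b^+(s)\le L_s^+(\gamma)/a(\gamma)=e^{c(s,t)}b^-(t),$$

so $(s,t)$ is a contact.

Now let $0<s<\alpha$, and let $\gamma\le1-s$ minimize $L_s^+/a$. The convex function $L_s^+/b^+(s)$ lies above the concave function $a$ and touches it at $\gamma$. The interiors of their domains overlap, so a line separates them. Write its slope, which is positive, as $a(\gamma)/h$. Then $h\le h_s^+(\gamma)\le I(\gamma)$, with equality in the first place unless $\gamma=1-s$.

Choose $t\in[0,\gamma)$ with $h_t^-(\gamma)=h$. The convex function $a(\gamma)L_t^-/L_t^-(\gamma)$ is tangent to the same line at $\gamma$, and therefore lies above $a$. Hence $b^-(t)=L_t^-(\gamma)/a(\gamma)$, and $(s,t)$ is a contact by (M). □

**Proof of the Theorem:** Sufficiency follows from Proposition 2. Suppose that $S$ is admissible at every model.

*Step 1: the weight.* Let $F_0$ be uniform on the ball of volume $1$. There $L(x)=x$ and $c(s,t)=\log\{(1-t)/(1-s-t)\}$. Let $1-\alpha$ be the implosion breakdown point of $S$ at $F_0$. Both breakdown points are positive, so (2.3) gives $0<\alpha<1$. By (2.4),

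$$a(\gamma):=\frac1{B^+(1-\gamma;S,F_0)}=\inf_t\frac{(\gamma-t)_+}{(1-t)B^-(t;S,F_0)},$$

where $t$ ranges over the levels with $B^-(t;S,F_0)>0$.

Thus $a$ vanishes below $1-\alpha$, is a weight on $[1-\alpha,1]$, and has $a(\gamma)/\gamma$ nondecreasing. By (2.5), $S$ and $W_a$ have the same explosion curve at $F_0$. By (2.4), they also have the same implosion curve there.

For any model $F$, contaminating by very large or very small dilations of $F_0$ now gives

$$B^+(s;S,F)=\infty\ \text{ for }s>\alpha,\qquad B^-(t;S,F)=0\ \text{ for }t>1-\alpha. \tag{5.2}$$

Indeed, the resulting mixtures lie in the $(1-s)$- and $(1-t)$-neighborhoods of these dilations.

*Step 2: tangents.* A *tangent* is a couple $e=(\gamma,\tau)$ with $1-\alpha\le\gamma<1$, $a(\gamma)>0$ and $h:=\gamma-\tau>0$, such that

$$a(x)\le a(\gamma)(x-\tau)/h\qquad\text{on }[1-\alpha,1].$$

Write $e\preceq e_0$ if $\gamma\le\gamma_0$ and $\tau\ge\tau_0$. Concavity of $a$ makes this a total order.

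Call a model *strict* if $I$ is strictly concave and $I(1)=0$. Then $L$ is strictly convex. A tangent is *in range* if $h<I(\gamma)$. Since $\gamma-I(\gamma)$ is nondecreasing, all preceding tangents are then in range as well.

For a tangent in range at a strict model, there are unique $s=s(e)>0$ and $t=t(e)>0$ with $h_s^+(\gamma)=h_t^-(\gamma)=h$. Put $r_1=L_s^+(\gamma)$ and $r_2=L_t^-(\gamma)$, so that $r_1>r_2$. Tangency and (M) give

$$b^+(s)=r_1/a(\gamma),\qquad b^-(t)=r_2/a(\gamma),\qquad c(s,t)=\log(r_1/r_2). \tag{5.3}$$

Three further facts are needed.

(i) *For $e_0$ in range, the levels $s(e)$ and $t(e)$ with $e\preceq e_0$ fill $[s(e_0),\alpha)$ and $[t(e_0),1-\alpha)$.* The separation argument of Proposition 2, applied to $L_s^+$ and to $L_t^-$, produces a tangent in range for each $s\in(0,\alpha)$ and each $t\in(0,1-\alpha)$. Also, $\gamma-h_s^+(\gamma)$ and $\gamma-h_t^-(\gamma)$ increase strictly in $\gamma$ and in the level. So $s(e)$ and $t(e)$ decrease strictly along the order. Finally, $s(e)<1-\gamma\le\alpha$ and $t(e)<\tau\le1-\alpha$.

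(ii) *Passing to a preceding tangent does not decrease $r_1$ and does not increase $r_2$.* Indeed, $Q(r_1)$ solves $x/I(x)=\gamma/h$, and $Q(r_2)$ solves $(1-x)/I(x)=(1-\gamma)/h$. Both right-hand sides increase.

(iii) *The curves of $W_a$ have no contact $(s(e),t')$ with $t'>t(e)$, and none $(s',t(e))$ with $s'>s(e)$.* At a contact $(s',t')$, a minimizer of $L_{s'}^+/a$ must also minimize both factors $L_{s'}^+/L_{t'}^-$ and $L_{t'}^-/a$. In either case of the claim, strict convexity identifies this minimizer with the $\gamma$ of $e$. In the first case it is interior, so $h_{t'}^-(\gamma)=h$ and $t'=t(e)$. In the second, the left derivative gives $h_{s'}^+(\gamma)\ge h$, so $s'\le s(e)$.

*Step 3: transfer between models.* Associate with $e$ the spherical subprobability densities

$$g^+(\xi)=(1-s)r_1f(r_1\xi),\qquad g^-(\xi)=(1-t)r_2f(r_2\xi),$$

where $\xi$ is the volume variable. Both equal $h$ at $\xi=1$. At $F_0$, for $\tau>0$, take $s=1-\gamma$ and $t=\tau$, and put

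$$g^+=\gamma\,1_{(0,1)},\qquad g^-=h\,1_{(0,\,1+(1-\gamma)/h)}.$$

In both cases $\int_0^1g^+=\gamma$ and $\int_1^\infty g^-=1-\gamma$.

Call $e$ *settled* at the model if $S(G)\le1/a(\gamma)$ whenever $G\ge g^+$, and $S(G)\ge1/a(\gamma)$ whenever $G\ge g^-$. Equivalently, $B^+(s)\le b^+(s)$ and $B^-(t)\ge b^-(t)$. By Step 1, every tangent with $\tau>0$ is settled at $F_0$.

Say that $g^+$ *fits* a density $\tilde g^-$, associated with the same tangent at another model, if $g^+\ge\tilde g^-$ on $(0,1)$ and $g^+\le\tilde g^-$ on $(1,\infty)$. Their maximum is then a probability density.

*Claim.* Suppose that all $e\preceq e_0$ are settled at one model, and that $e_0$ is in range at a strict model $\tilde F$. Suppose that $g^+$ fits $\tilde g^-$ and $\tilde g^+$ fits $g^-$ for all these $e$. Then they are all settled at $\tilde F$.

To prove this, work at $\tilde F$. Let $(u,v)$ and $(u_a,v_a)$ be the logarithmic curves of $S$ and $W_a$. Evaluating $S$ at $\max(\tilde g^+,g^-)$ and at $\max(g^+,\tilde g^-)$ gives $u(s(e))\ge u_a(s(e))$ and $v(t(e))\ge v_a(t(e))$. By (i), left-continuity and (5.2),

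$$u\ge u_a\ \text{ on }[s(e_0),1),\qquad v\ge v_a\ \text{ on }[t(e_0),1). \tag{5.4}$$

Fix $e\preceq e_0$, with levels $s,t$, and suppose that $(s,t)$ is not a contact of $(u,v)$. By (5.2) and semicontinuity, the suprema in (2.4) are finite and attained. So $(u,v)$ has contacts $(s,t')$ and $(s',t)$.

If $t'>t$, then (5.4) makes $(s,t')$ a contact of $(u_a,v_a)$, contrary to (iii). Hence $t'<t$, and likewise $s'<s$. Lemma 1(b) yields

$$u(s)+v(t)+u(s')+v(t')=c(s,t')+c(s',t)\le c(s,t)+c(s',t').$$

By (2.3), $(s,t)$ is a contact after all. Thus $u(s)+v(t)=u_a(s)+v_a(t)$, and (5.4) forces equality in each term. This proves the Claim.

*Step 4: a chain of models.* Let $F$ be strict, let $e_0$ be in range, and fix $\theta_1<L(1)$. For $0<\theta\le\theta_1$ and $\eta>0$, let $F^{\theta,\eta}$ have density proportional to

$$\varphi(r)=f(r)(1-r/\theta)_+^\eta.$$

These models are strict.

After rescaling the support to $[0,1]$, the value of their function $I$ at $\gamma_0$ is continuous in $(\theta,\eta)\in[0,\theta_1]\times[0,1]$. For $\eta=0$ it equals $I(\gamma_0Q(\theta))/Q(\theta)$, which is at least $I(\gamma_0)$ by concavity. So for small $\eta$, the tangent $e_0$ is in range for all $\theta\le\theta_1$.

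Note that $\tau_0>0$. Take $\eta$ and $\theta_0$ so small that, for $\theta=\theta_0$,

$$\varphi(0)/\varphi(r)<1/(1-\tau_0)\qquad\text{for }r\le\theta_0/(2-\gamma_0). \tag{5.5}$$

We verify the conditions of the Claim from $F_0$ to $F^{\theta_0,\eta}$. Every $e\preceq e_0$ has $\gamma/h\ge1/(1-\tau_0)$.

- Convexity of the quantile function gives $r_2\le\gamma_0\theta_0\le\theta_0/(2-\gamma_0)$. By (5.5), $\tilde g^-\le h\varphi(0)/\varphi(r_2)<\gamma$. So $g^+$ fits $\tilde g^-$.
- We have $\gamma=\int_0^1\tilde g^+\le h\varphi(0)/\varphi(r_1)$. By (5.5), the support of $\tilde g^+$ ends at $\theta_0/r_1<2-\gamma_0\le1+(1-\gamma)/h$. As $\tilde g^+$ decreases through $h$ at $1$, it fits $g^-$.

Next let $\theta,\theta'\in[\theta_0,\theta_1]$. The ratio of $g^+$ at $\theta$ to $g^-$ at $\theta'$ equals $1$ at $\xi=1$. It is nonincreasing, so that the densities fit, as soon as

$$r_1(\theta)\ge r_2(\theta')\quad\text{and}\quad r_1(\theta)/\theta\ge r_2(\theta')/\theta'.$$

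For $e_0$, the functions $r_1>r_2$ are continuous on $[\theta_0,\theta_1]$. Both inequalities therefore hold, in either order of $\theta$ and $\theta'$, whenever $|\theta-\theta'|$ is below a fixed positive number. By (ii) they then hold for all $e\preceq e_0$. Finitely many applications of the Claim settle all $e\preceq e_0$ at $F^{\theta_1,\eta}$.

*Step 5: passage to the limit.* Let $\theta_j\uparrow L(1)$ and $\eta_j\downarrow0$, and put $F_j=F^{\theta_j,\eta_j}$. Then $F\ge(1-\delta_j)F_j$ with $\delta_j\to0$. So $\mathcal F_\varepsilon$ is contained in the $\varepsilon_j$-neighborhood of $F_j$, where $1-\varepsilon_j=(1-\varepsilon)(1-\delta_j)$.

The quantile functions $L_j$ converge to $L$ on $[0,1)$, and $L_j(x)\ge L((1-\delta_j)x)$. By (2.5), for $s<\alpha$ and $t<1-\alpha$,

$$\limsup_j b^+(s_j;F_j)\le b^+(s;F),\qquad \liminf_j b^-(t_j;F_j)\ge b^-(t;F).$$

Hence the bounds $B^+\le b^+$ and $B^-\ge b^-$ pass from $F_j$ to $F$.

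Let $F$ be strict. By (i), choose $e_0$ with $s(e_0)$ and $t(e_0)$ arbitrarily small. Its levels at $F_j$ converge to its levels at $F$. Step 4, with $\eta_j$ small enough, gives the two bounds at $F$ on $(0,\alpha)$ and $(0,1-\alpha)$. They extend to $0$ by monotonicity and the continuity of $b^\pm$ at $0$. They extend to the right endpoints by left-continuity of the curves of $S$, and they are trivial beyond. Since $W_a$ is admissible, the curves coincide.

A general $F$ satisfying (F) is approximated in the same way by the strict models $F_j$, and the same conclusion follows. If $F$ is log-concave, so are all the models used. This proves the last assertion of the Theorem. □

**Proof of Proposition 3:** By Lemma 1,

$$c(s,t)=c(s,0)+c(0,t)+m([0,s]\times[0,t])\qquad\text{for }s+t<1.$$

For $s\le\alpha$ and $t\le1-\alpha$, the two regions defining $u_\Gamma(s)$ and $v_\Gamma(t)$ cover this rectangle. They partition it up to a null set when $(s,t)\in\Gamma$. This is the usual proof of Young's inequality. It gives (2.3), at $(\alpha,1-\alpha)$ by continuity, and it shows that the other points of $\Gamma$ are contacts. Proposition 1 and Lemma 2 give existence and admissibility.

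Conversely, let $S$ be admissible, with logarithmic curves $(u,v)$ and explosion breakdown point $\alpha$. By (2.4), the implosion breakdown point is $1-\alpha$. The suprema in (2.4) are attained for $s<\alpha$ and $t<1-\alpha$, so all these levels occur in contacts.

The set of contacts contains $(0,0)$ and is closed in $\{s+t<1\}$. It is totally ordered, since two unordered contacts would contradict (2.3) and the positivity of $m$. Its projections have no gaps. Together with $(\alpha,1-\alpha)$, it is therefore a path $\Gamma$.

For contacts $(s,t)\le(s',t')$, (2.3) gives

$$c(s',t)-c(s,t)\le u(s')-u(s)\le c(s',t')-c(s,t').$$

The same holds for $u_\Gamma$, and the two bounds differ by $m([s,s']\times[t,t'])$. Sum over finer and finer partitions of an initial arc of $\Gamma$. Since $m(\Gamma)=0$, we get $u=u_\Gamma$ on $[0,\alpha)$, and at $\alpha$ by left-continuity. Likewise $v=v_\Gamma$. □

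**Proof of the Corollary:** The $\alpha$-range and the $\alpha$-trimmed standard deviation have breakdown points $\alpha$ and $1-2\alpha$ (Croux and Haesbroeck 2001, Propositions 1 and 2). These do not add up to $1$, as Proposition 3 requires.

Proposition 4 of the same paper states, in our notation, that $\mathrm{MCD}_\alpha$ has

$$B^+(s)^2=C\int_0^{1-\alpha}(L_s^+)^2,\qquad B^-(t)^2=C\int_0^{1-\alpha}(L_t^-)^2$$

for a constant $C$. For $s>0$, we have $L_s^+\ge e^{c(s,t)}L_t^-$, with equality for at most one $\gamma>0$. So no $s>0$ occurs in a contact, contrary to Proposition 3. □

**Proof of Proposition 4:** Uniformly on compact subsets of $(0,1)$,

$$\ell_{G_n}(\gamma)-q(\gamma)=\frac1n\sum_{i=1}^n\psi_\gamma(U_i)+o_P(n^{-1/2}),\qquad \psi_\gamma(U)=\frac{\gamma-1\{U\le\gamma\}}{I(\gamma)}. \tag{5.6}$$

Results of this type are due to Grübel (1988) and Einmahl and Mason (1992), and the argument is short. Ellipsoids form a Donsker class. An ellipsoid with at least the empirical mass of the centered ball of equal volume therefore has $F$-mass within $O_P(n^{-1/2})$ of that ball. Since $f$ is strictly decreasing, the mass of their symmetric difference tends to zero. By asymptotic equicontinuity, the ellipsoid gains only $o_P(n^{-1/2})$ in empirical mass. This holds uniformly for volumes in compact subsets of $(0,\infty)$, and inversion gives (5.6).

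(a) The minimizer $\gamma_a$ is unique, by strict convexity of $L$. Empirical minimizers converge to it, because $\ell_{G_n}$ is nondecreasing and $q(\gamma)\to\infty$ as $\gamma\uparrow1$. The claim follows from (5.6) and asymptotic equicontinuity.

(b) The bias bounds force $-\kappa^-\le\psi\le\kappa^+$. Equivariance and Le Cam's third lemma give $E\psi\Lambda=1$. So (3.1) is a lower bound. The converse has three parts.

*Choice of $\psi$.* Fix $\gamma$, and let $s,t\downarrow0$ with $h_s^+(\gamma)=h_t^-(\gamma)$. By (M), (5.1) and (2.3), at least one of

$$\kappa^+\ge\gamma/I(\gamma),\qquad \kappa^-\ge(1-\gamma)/I(\gamma)$$

holds. The first fails near $1$ and the second near $0$. By connectedness, both hold for some $\gamma$. Then $\psi_\gamma$ is feasible in (3.1), which is therefore finite.

Take any feasible $\psi$. Conditioning on $U$ and rearranging increasingly preserves the mean and the bounds. It does not increase $E\psi^2$ or decrease $E\psi\Lambda$. Among centered functions within the bounds, $E\psi\Lambda$ has a unique maximizer, the increasing step function with values $-\kappa^-$ and $\kappa^+$. If $\psi$ is not this function, mix in a small proportion of it, so that $E\psi\Lambda>1$. Then average over two sufficiently small tails of $U$, and divide by $E\psi\Lambda\ge1$.

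Thus (3.1) is approached by nondecreasing feasible functions that are constant near $0$ and $1$. Such a function equals $\int\psi_\gamma\,d\nu(\gamma)$, where $d\nu=I\,d\psi$ is a probability measure with compact support. Put

$$M(G)=\int(\ell_G-q)\,d\nu.$$

*Restriction of $\gamma$.* Let $u$ and $v$ be $N$-Lipschitz on $[0,\varepsilon_0]$. From now on, $s$ and $t$ range over levels with $u(s)$ and $v(t)$ finite. By (2.3), both are below $1-\varepsilon_0$. Choose $\eta<\varepsilon_0$ so small that $(1-\eta)/I(\eta)$ and $(1-\eta)/I(1-\eta)$ exceed $N$. Then

$$\min_{\eta\le\gamma\le1-\eta}(q_s^+-q_t^-)(\gamma)\le u(s)+v(t). \tag{5.7}$$

Indeed, if $h_t^--h_s^+$ vanishes somewhere on $[\eta,1-\eta]\cap(t,1-s)$, this follows from (M). If it is negative throughout, then $s<\eta$, and some $s'\in(s,\eta)$ satisfies $h_{s'}^+(1-\eta)=h_t^-(1-\eta)$. By (5.1),

$$(q_s^+-q_t^-)(1-\eta)\le c(s',t)-N(s'-s)\le u(s)+v(t).$$

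The positive case is symmetric.

*The functional.* Let $J=[\eta',1-\eta']$, with $\eta'<\eta$, contain the support of $\nu$. Define

$$\begin{aligned}T^-(G)&=\sup_t\ \inf_{\gamma\in J,\ \gamma>t}\{\ell_G(\gamma)-q_t^-(\gamma)-v(t)\},\\ T^+(G)&=\inf_s\ \sup_{\gamma\in J,\ \gamma<1-s}\{\ell_G(\gamma)-q_s^+(\gamma)+u(s)\}.\end{aligned}$$

By (5.7), $T^-\le T^+$. By (2.1), $T^-\ge-v(\varepsilon)$ and $T^+\le u(\varepsilon)$ on $\mathcal F_\varepsilon$. So $\log S=\operatorname{median}(T^-,M,T^+)$ defines a scale functional that obeys $(u,v)$ and has the stated Lipschitz property.

Let $\delta=\sup_J|\ell_G-q|$. We show that $\log S=M+o(\delta)$. By (5.7) with $s=0$, and the strict monotonicity in (5.1), there is a $\beta>0$ such that

$$v(t)\ge(q-q_t^-)(1-\eta)\ge(q-q_t^-)(1-\eta')+\beta t.$$

For $t\ge2\delta/\beta$, the term indexed by $t$ in $T^-$ is therefore at most $-\delta\le M$. For smaller $t$ it is at most

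$$M+\int(q-q_t^-)\,d\nu-v(t)\le M+o(\delta),$$

because $\int(1-\gamma)I(\gamma)^{-1}d\nu=-\inf\psi\le\kappa^-$. Hence $T^-\le M+o(\delta)$. Symmetrically, $T^+\ge M-o(\delta)$.

The sample expansion of $\log S$ now follows from (5.6). For $G=(1-\varepsilon)F+\varepsilon\Delta_x$, we have $\delta=O(\varepsilon)$. For small $\varepsilon$, $\ell_G(\gamma)$ equals $q_\varepsilon^-(\gamma)$ or $q_\varepsilon^+(\gamma)$, according as $x$ lies strictly inside or strictly outside the centered ball of mass $\gamma$. The second case holds because a convex set containing $x$ cannot approach that ball in measure. By (5.1) and dominated convergence, the influence function is $\psi$. □
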